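# A short proof of the lower bound on marginal neighbour counts in mutual information estimation

Claude

*Autonomous unpublished manuscript*

A widely used estimator for mutual information finds the $k$th nearest neighbour of each of $N$ observations in a joint space $\mathbb R^m\times\mathbb R^n$, then counts neighbours in the marginal spaces. For fixed $k$ and independent marginals satisfying positive density conditions, Evans (2008) showed that the expected count in $\mathbb R^m$ is $\Omega(N^{n/(m+n)})$. We give a proof that uses only a counting inequality and a union bound, and obtain an explicit bound for finite samples. We also show that the asymptotic bound holds, for fixed $k$, whenever the observations have a joint density.

**Keywords:** mutual information; nearest neighbours; marginal ranks

## 1. Introduction

Mutual information measures how far two random vectors $X\in\mathbb R^m$ and $Y\in\mathbb R^n$ are from being independent. It is often estimated from independent observations $Z_1,\dots,Z_N$ of $Z=(X,Y)$ by the method of Kraskov *et al.* (2004). In the form studied by Evans (2008), the method finds the $k$th nearest neighbour of each observation, and records the rank $k_x$ of that neighbour when distances are measured in $\mathbb R^m$ alone. Evans (2008, theorem 3.1) showed that if $k$ is fixed, and $X$ and $Y$ are independent and satisfy positive density conditions, then the expectation of $k_x$ grows at least as fast as $N^{n/(m+n)}$.

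The original proof first bounds $\mathcal E(k_x)$ in terms of the probability measure of a random marginal ball, and compares this with a ball whose radius is the joint neighbour distance. It then integrates against the exact density of that distance. The integral is truncated, converted to a beta integral, and estimated by an asymptotic expansion for ratios of gamma functions.

In this paper, we avoid all of these steps by working at a single non-random radius $r$, of order $N^{-1/(m+n)}$. The joint neighbour usually lies within distance $r$. By independence, a point selected for being close in $X$ has probability only of order $r^n$ of being within distance $r$ in $Y$. The joint neighbour is therefore unlikely to be among the first $cr^{-n}$ neighbours in $X$, where $c$ is a small constant. The complete proof consists of §2*c* and §3, and relies on no cited result. Two supplements, which the proof does not need, are given in §4.

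We know of no other proof of Evans's theorem, although its exponent appears in related work. For $m=1$, it governs the cost of nearest neighbour search by projection onto an axis (Friedman *et al.* 1975; Bartling & Hinrichs 1991). Gao *et al.* (2018) and Zhao & Lai (2020) study marginal counts under smoothness and tail conditions, in order to bound the bias of the estimator. Gorle & Weissman (2026) obtain limit laws for such counts in a Gaussian model. In all of these, points are counted out to the *joint* neighbour distance. The count $k_x$ stops at the *marginal* distance of the same neighbour, which can be much smaller, so a lower bound for it needs a further argument.

## 2. Neighbour counts

Throughout, $Z=(X,Y)$ has a density $\phi_z$ on $\mathbb R^{m+n}$, where $m,n\ge1$, and $\phi_x$ is the density of $X$. No smoothness is assumed. Distances are measured in the $\ell^\infty$ norm.

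### (*a*) *The positive density condition*

For $z=(x,y)$, let $B_x(r)$, $B_y(r)$ and $B_z(r)=B_x(r)\times B_y(r)$ be the closed balls of radius $r$ about $x$, $y$ and $z$. We write $\omega_x(r)$, $\omega_y(r)$ and $\omega_z(r)$ for their probabilities under the distributions of $X$, $Y$ and $Z$, respectively.

**Definition 2.1.** The vectors $X$ and $Y$ satisfy *positive density conditions* if there are constants $\beta>1$ and $\delta>0$ such that, for almost every value $(x,y)$ of $Z$,

$$\frac{r^m}{\beta}\le\omega_x(r)\le\beta r^m\quad\text{and}\quad\frac{r^n}{\beta}\le\omega_y(r)\le\beta r^n\qquad(0\le r\le\delta).\tag{2.1}$$

This is the hypothesis of Evans (2008). If the two vectors come with different constants, we take the larger $\beta$ and the smaller $\delta$.

### (*b*) *Nearest neighbours*

Let $Z_j=(X_j,Y_j)$, for $1\le j\le N$, be independent copies of $Z$. Fix an index $i$ and an integer $1\le k<N$. Let $Z_{i(k)}$ be the $k$th nearest neighbour of $Z_i$; ties have probability zero. The *marginal rank* of an index $j\ne i$ is the number of indices $l\ne i$ for which $\|X_l-X_i\|\le\|X_j-X_i\|$. The count $k_x$ is the marginal rank of $i(k)$,

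$$k_x=\#\{l\ne i:\|X_l-X_i\|\le\|X_{i(k)}-X_i\|\},\tag{2.2}$$

and $k_y$ is defined in the same way from the $Y_l$.

### (*c*) *A counting inequality*

Let $A$ be a set of probability $p>0$, and let $S$ be the number of points, out of $N-1$ independent observations, that fall in $A$. Then, for every integer $l\ge1$,

$$P(S<l)\le\frac{l}{Np}.\tag{2.3}$$

To see this, draw $N$ independent observations, and mark each one that lies in $A$ while fewer than $l$ of the others do. If any point is marked, then $A$ contains at most $l$ points, so there are never more than $l$ marks. The expected number of marks is $Np\,P(S<l)$, which gives (2.3).

The inequality is not new: it also follows from the standard bound $\mathcal E(1/(1+S))\le1/(Np)$ (Györfi *et al.* 2002, lemma 4.1).

## 3. Marginal counts must be large

We write $f(N)=\Omega(g(N))$ if $f(N)\ge cg(N)$ for some $c>0$ and all sufficiently large $N$.

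**Theorem 3.1 (Evans 2008).** *Let $k$ be fixed, and let $X\in\mathbb R^m$ and $Y\in\mathbb R^n$ be independent and satisfy positive density conditions. Then*

$$\mathcal E(k_x)=\Omega(N^{n/(m+n)})\quad\text{as}\quad N\to\infty.\tag{3.1}$$

*Proof.* Put

$$r=\left(\frac{4k\beta^2}{N}\right)^{1/(m+n)}\quad\text{and}\quad t=\frac{1}{4\beta r^n},$$

and take $N$ large enough that $r\le\delta$. We condition throughout on $Z_i=z$, where $z=(x,y)$ satisfies (2.1). Let $T$ be the set of indices whose marginal rank is at most $t$, so that $|T|\le t$.

If $k_x\le t$, then at least one of the following events occurs:

(i) fewer than $k$ of the points $Z_j$ with $j\ne i$ lie in $B_z(r)$;

(ii) $Y_j\in B_y(r)$ for some $j\in T$.

Indeed, $k_x\le t$ means that $i(k)\in T$, and if (i) fails then $Z_{i(k)}\in B_z(r)$, so that (ii) holds with $j=i(k)$.

By independence, $\omega_z(r)=\omega_x(r)\omega_y(r)\ge r^{m+n}/\beta^2=4k/N$. Hence, by (2.3), event (i) has probability at most $1/4$.

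The set $T$ is determined by the $X_j$, which are independent of the $Y_j$. Hence, by the union bound, event (ii) has probability at most $t\,\omega_y(r)\le t\beta r^n=1/4$.

Thus $k_x>t$ with probability at least $1/2$, and so

$$\mathcal E(k_x\mid Z_i=z)\ge\frac t2=\frac1{8\beta}\left(\frac{N}{4k\beta^2}\right)^{n/(m+n)}\quad\text{for all}\quad N\ge\frac{4k\beta^2}{\delta^{m+n}}.\tag{3.2}$$

Averaging over $z$ gives (3.1). ■

Exchanging $X$ and $Y$ gives the companion bound.

**Corollary 3.2.** *Under the same hypotheses, $\mathcal E(k_y)=\Omega(N^{m/(m+n)})$ as $N\to\infty$.*

## 4. Further results

In this section we write $d=m+n$ and $\alpha=n/d$.

### (*a*) *Scaling exponents*

Evans (2008, table 2) observed exponents close to $\alpha$ for Gaussian samples, including strongly dependent ones. These lie outside the hypotheses of theorem 3.1. Inequality (2.3) shows that the exponent is the same, in probability, for every joint density.

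We use the Lebesgue differentiation theorem in the following form (Rudin 1987, theorems 7.7 and 7.10). At almost every point, an integrable function is the limit of its averages over shrinking boxes that are centred at the point and have fixed side ratios.

**Proposition 4.1.** *Let $k$ be fixed and let $(X,Y)$ have a joint density. For every $\varepsilon>0$, there are constants $0<c<C$ such that*

$$P(cN^\alpha\le k_x\le CN^\alpha)\ge1-\varepsilon$$

*for all sufficiently large $N$. In particular, (3.1) holds.*

*Proof.* Fix $a>1$, and define radii $s<r$ by $2r=aN^{-1/d}$ and $2s=a^{-(n+1)/m}N^{-1/d}$. For almost every value $z=(x,y)$ of $Z$, both $\phi_z(z)$ and $\phi_x(x)$ are positive and finite, and the differentiation theorem gives

$$N\omega_z(r)\to a^d\phi_z(z),\qquad NP\big(Z\in B_x(s)\times B_y(r)\big)\to\phi_z(z)/a,$$

$$N^{1-\alpha}\omega_x(s)\to a^{-(n+1)}\phi_x(x),\qquad N^{1-\alpha}\omega_x(r)\to a^m\phi_x(x).$$

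Condition on $Z_i=z$, and consider the following events for the other $N-1$ observations. The first and third bounds follow from (2.3), and the second and fourth from Markov's inequality.

| event | bound on the upper limit of its probability |
|---|---|
| $B_z(r)$ contains fewer than $k$ points | $k/(a^d\phi_z(z))$ |
| $B_x(s)\times B_y(r)$ contains a point | $\phi_z(z)/a$ |
| $B_x(s)$ contains fewer than $\lceil a^{-(n+2)}N^\alpha\rceil$ of the $X_j$ | $1/(a\phi_x(x))$ |
| $B_x(r)$ contains more than $a^{m+1}N^\alpha$ of the $X_j$ | $\phi_x(x)/a$ |

If the first two events fail, then $s<\|X_{i(k)}-x\|\le r$. If the last two also fail, it follows that

$$a^{-(n+2)}N^\alpha\le k_x\le a^{m+1}N^\alpha.\tag{4.1}$$

Let $g_a(z)$ be the sum of the four bounds. By the reverse Fatou lemma, the unconditional probability that (4.1) fails has upper limit at most $\mathcal E(\min\{1,g_a(Z)\})$ as $N\to\infty$. By bounded convergence, this is less than $\varepsilon$ when $a$ is large. ■

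### (*b*) *Dependence on $k$*

Theorem 3.1 concerns fixed $k$, and (3.2) does not reproduce the factor of order $k^{m/d}$ that appears in the constant in Evans's calculation. A symmetry argument recovers this factor, uniformly for all $k<N$. Its last step is a discrete counterpart of equation (3.6) of Evans (2008).

**Proposition 4.2.** *Let $X$ and $Y$ be independent and satisfy (2.1), and put $\eta=\min\{\delta,1/(4\beta^2)\}$. For all $1\le k<N$ and almost every value $z$ of $Z$,*

$$\mathcal E(k_x\mid Z_i=z)\ge\frac{\eta^m}{8\beta}\,k^{m/d}N^{n/d}.$$

*Proof.* Condition on $Z_i=z=(x,y)$ and take $r=\eta(k/N)^{1/d}$, so that $\omega_y(r)\le1/4$ and $N\omega_z(r)\le k/4$. Let $J=\{j\ne i:X_j\in B_x(r)\}$, and let $S$ be the number of points other than $Z_i$ in $B_z(r)$. For each $j\ne i$,

$$\mathcal E(S\mid j\in J)=\omega_y(r)+(N-2)\omega_z(r)\le k/2.$$

By Markov's inequality, $P(S<k\mid j\in J)\ge1/2$. Multiplying by $P(j\in J)$ and summing over $j$, we obtain

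$$\mathcal E\big(|J|\,\mathbf 1_{\{S<k\}}\big)\ge\tfrac12(N-1)\omega_x(r).\tag{4.2}$$

Now condition further on $J$, on all the $Y_j$, and on the $X_j$ with $j\notin J$. These data determine $\max\{\|Z_j-z\|,r\}$ for every $j$. They therefore determine $S$ and, if $S<k$, the index $i(k)$. The points $X_j$ with $j\in J$ remain independent and identically distributed.

When $S<k$, there are two cases. If $i(k)\notin J$, then $k_x>|J|$. If $i(k)\in J$, then by symmetry $k_x$ is uniform on $\{1,\dots,|J|\}$. In both cases the conditional mean of $k_x$ is at least $|J|/2$. By (4.2),

$$\mathcal E(k_x\mid Z_i=z)\ge\frac{(N-1)\omega_x(r)}4\ge\frac{Nr^m}{8\beta},$$

which is the stated bound. ■

## 5. Conclusion

We have shown that the lower bound of Evans (2008) follows from two elementary probability estimates at a single radius, with no need to compute the distribution of a neighbour distance. For fixed $k$, the bound extends to every joint density. For such data, any implementation of the estimator that lists the marginal neighbours of every observation has expected cost $\Omega(N^{1+\max\{m,n\}/(m+n)})$. This conclusion does not apply to methods that count the neighbours without listing them.

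## References

Bartling, F. & Hinrichs, K. 1991 Probabilistic analysis of an algorithm for solving the $k$-dimensional all-nearest-neighbors problem by projection. *BIT* **31**, 558–565. (doi:10.1007/BF01933171)

Evans, D. 2008 A computationally efficient estimator for mutual information. *Proc. R. Soc. A* **464**, 1203–1215. (doi:10.1098/rspa.2007.0196)

Friedman, J. H., Baskett, F. & Shustek, L. J. 1975 An algorithm for finding nearest neighbors. *IEEE Trans. Comput.* **C-24**, 1000–1006.

Gao, W., Oh, S. & Viswanath, P. 2018 Demystifying fixed $k$-nearest neighbor information estimators. *IEEE Trans. Inf. Theory* **64**, 5629–5661. (arXiv:1604.03006)

Gorle, A. & Weissman, T. 2026 A Poisson transition and bias law for KSG mutual-information estimation. Preprint. (arXiv:2610.37941)

Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. 2002 *A distribution-free theory of nonparametric regression*. New York, NY: Springer.

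Kraskov, A., Stögbauer, H. & Grassberger, P. 2004 Estimating mutual information. *Phys. Rev. E* **69**, 066138. (doi:10.1103/PhysRevE.69.066138)

Rudin, W. 1987 *Real and complex analysis*, 3rd edn. New York, NY: McGraw-Hill.

Zhao, P. & Lai, L. 2020 Analysis of KNN information estimators for smooth distributions. *IEEE Trans. Inf. Theory* **66**, 3798–3826. (arXiv:1810.11571)
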